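# One-Pass Methods for the Minimum Covariate Imbalance Problem with Bounded Treatment Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-imbalance problem asks for a selection of control samples whose level sizes, under $P$ nominal covariates, are closest to those of the treatment group. It is solved by network flow for $P=2$ and is NP-hard for $P\ge3$. We ask how small its optimal value is. The covariates are arbitrary, and the samples are treated independently, each with odds at most $1/\gamma<1$.

We prove that with $k\ge2$ levels per covariate the expected minimum imbalance is at most $4Pk/(\gamma^{1/P}-1)$, whatever the number of samples. For $\gamma\ge2$ this is best possible up to a factor $O(P)$ and an additive constant. If the odds are known, one randomized pass over the samples attains the bound. Before its size is adjusted, the resulting selection is exchangeable with the treatment group, and each level is exactly balanced with probability at least $1-2\gamma^{-1/P}$. The same balance holds within any given interval of an additional ordered covariate. For this stronger requirement and $\gamma\ge2^P$, the worst-case expected discrepancy is optimal up to an absolute constant factor. If only the ranking of the odds is known, a deterministic pass attains the same order of total imbalance for fixed $P$ and $\gamma\ge2$.

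## 1 Introduction

An observational study compares a treatment group with controls selected from a larger reservoir. Each of $P$ nominal covariates divides the samples into *levels*. A selection of controls is *finely balanced*, in the sense of Rosenbaum et al. [1], if it has as many samples in every level as the treatment group has. When no such selection exists, one minimizes the sum over all levels of the absolute difference between the two counts [2, 3]. This is the *min-imbalance* problem.

The complexity of the problem is well understood. Bennett et al. [3] solved the two-covariate case by linear programming. Hochbaum and Rao [4] gave network flow algorithms for that case and proved NP-hardness for three covariates. Hochbaum, Levin and Rao [5] classified several variants. These results do not say what the optimal value will be. Our question is how much imbalance remains when there are about $\gamma$ controls for each treatment sample, and whether that amount can be reached efficiently for $P\ge3$.

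Some relation between the two groups has to be assumed, since otherwise they might occupy different levels. We fix the covariates of all samples in an arbitrary way and let only the assignment be random. Samples are treated independently, and each is at least $\gamma>1$ times as likely to be a control as to be treated. The treatment probabilities may differ between samples and may depend on unobserved quantities. The importance of probabilities below one half for matching without replacement was shown by Sävje [6].

A single covariate with $k$ levels is easy to analyze. In any level, the treatment samples outnumber the controls by $s$ or more with probability at most $\gamma^{-s}$. So at most $k/(\gamma-1)$ treatment samples lack a partner, in expectation. For $P$ covariates, the same argument applied to the $k^P$ level-intersections gives $k^P/(\gamma-1)$. For exact matching and $\gamma\ge2$ this order is correct, as one sees by placing one sample in every intersection.

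Two other standard approaches do not improve as the reservoir grows. Selecting controls independently, with probabilities equal to their odds, leaves a discrepancy of order $\sqrt{\ell}$ in a level with $\ell$ expected treatment samples. The Beck–Fiala method [7] rounds a fractional selection with an error of up to $P$ in every level. The closest statistical work that we know is by Wang and Zubizarreta [8], who give large-sample conditions for approximate balance to be feasible, under smoothness assumptions and mainly for matching with replacement.

We show that the correct scale is the positive solution $y=y(\gamma)$ of

$$\prod_{p=1}^P\Big(1+\frac{k_p}{y}\Big)=\gamma, \tag{1}$$

where $k_p$ is the number of levels of covariate $p$. If all $k_p=k$, then $y=k/(\gamma^{1/P}-1)$. For large $\gamma$ this is about $(k^P/\gamma)^{1/P}$, the $P$-th root of the loss in exact matching. For example, with three covariates and $\gamma=27$, the pass of Section 3 has expected discrepancy at most one in every level, however many samples and levels there are.

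Our algorithm scans the samples once and keeps a counter for each level. A treatment sample raises its $P$ counters. A control can be selected only if its $P$ counters are all positive, and it then lowers them.

The analysis uses several known ideas. With a single counter the procedure is a queue, and the fact that its output is distributed like its input is a discrete form of Burke's theorem [9], familiar from the box-ball system [10]. Product-form laws derived from reversibility are standard [11]. Starting an online algorithm from a fictitious stationary state is an idea used by Liu, Sah and Sawhney [12] for vector balancing and by Aminian, Niazadeh and Nuti [13] for contention resolution. To our knowledge, the resulting bounds for control selection, the sufficiency of a ranking, and the lower bounds are new.

For independent assignment with odds at most $1/\gamma$, the results are these:

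- The expected minimum imbalance is at most $4Py$. Given the odds, this bound is attained in linear time for every $P$ (Theorem 2).
- Given the odds, and with the size of the selection left free, one pass produces a selection that is exchangeable with the treatment group. Its discrepancy has a geometric tail in every level, on every interval of the scanning order (Theorem 1).
- Given only the ranking of the odds, and for $\gamma\ge2$, a deterministic pass has expected imbalance at most $15P^2y$. The bound is $15Py$ if $y\le\min_pk_p$ (Theorem 3).
- For $\gamma\ge2$ and all $k_p\ge2$, the expected minimum imbalance can be as large as $y/704-1/2$ (Theorem 4). For balance on intervals, the trade-off between covariates in Theorem 1 is optimal within a factor $8e$, for expected discrepancies up to $2$ (Theorem 5).

**Paper overview:** Section 2 fixes the model. The randomized algorithm is in Section 3, the deterministic one in Section 4, and the lower bounds in Section 5. Section 6 states what remains open. Appendix A treats groups of prescribed sizes, and Appendix B treats several controls per treatment sample.

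## 2 Preliminaries and notation

A *cohort* consists of samples $1,\dots,N$, where sample $j$ has level $i_p(j)\in\{1,\dots,k_p\}$ under covariate $p$. Let $L_{p,i}=\{j:i_p(j)=i\}$, which may be empty, and let $K=\sum_pk_p$. The vector $a_j\in\{0,1\}^K$ has its ones in the $P$ coordinates $(p,i_p(j))$. For vectors $\lambda$ and $m$ indexed by the levels, we write $\lambda^m=\prod_{p,i}\lambda_{p,i}^{m_{p,i}}$. Inequalities between vectors are coordinatewise.

Sample $j$ belongs to the treatment group $T$ with probability $\rho_j<1$, independently of the other samples. Its *odds* are $w_j=\rho_j/(1-\rho_j)$. The samples outside $T$ are the controls. We put $n=|T|$ and $n'=N-n$.

The numbering of the samples is fixed before the assignment. It may follow an ordered covariate such as age. An *interval* is a set of consecutive samples, and $[t]=\{1,\dots,t\}$.

A *selection* is a set $S$ of controls. Its discrepancy at level $(p,i)$ on an interval $I$, and its imbalance, are

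$$dis_I(S,p,i)=|S\cap I\cap L_{p,i}|-|T\cap I\cap L_{p,i}|,\qquad IM(S)=\sum_{p,i}|dis_{[N]}(S,p,i)|.$$

Positive discrepancies are *excesses* and negative ones are *deficits*. Let $OPT$ be the least imbalance of a selection of size $\min\{n,n'\}$. For $n\le n'$ this is the optimal value of the problem in [4].

The size requirement costs at most a factor of two.

**Lemma 1.** *Let $S$ be a selection. Adding or removing arbitrary controls to reach size $\min\{n,n'\}$ gives a selection of imbalance at most $2\,IM(S)$.*

*Proof.* Under each covariate the discrepancies sum to $|S|-n$, so $IM(S)\ge P\,\big||S|-n\big|$. At most $\big||S|-n\big|$ samples are added or removed, and each changes the imbalance by at most $P$. ∎

We call this operation *resizing*.

The expression $\prod_p(1+tk_p/y)-1$ is a polynomial in $t$ with nonnegative coefficients and no constant term. By (1), therefore,

$$\prod_p\Big(1+\frac{tk_p}{y}\Big)\ \begin{cases}\le 1+t(\gamma-1)&\text{if } 0\le t\le1,\\ \ge 1+t(\gamma-1)&\text{if } t\ge1.\end{cases} \tag{2}$$

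Running times assume that the samples are given in order. An arithmetic operation, or the generation of a Bernoulli or geometric variable, counts as one step.

## 3 A randomized selection for known odds

The following procedure takes an initial vector of nonnegative integer counters $d$, acceptance probabilities $\alpha_1,\dots,\alpha_N$, and a scanning direction. It runs in $O(PN+K)$ steps.

> **Algorithm 1**
>
> Set $S\leftarrow\emptyset$. For each sample $j$ in turn:
>
> - If $j\in T$, set $d\leftarrow d+a_j$.
> - If $j\notin T$ and $d\ge a_j$, then with probability $\alpha_j$ set $S\leftarrow S\cup\{j\}$ and $d\leftarrow d-a_j$.
>
> Output $S$.

Choose numbers $0<\lambda_{p,i}<1$ such that

$$w_j\le\lambda^{a_j}\quad\text{for every sample } j. \tag{3}$$

If all odds are at most $1/\gamma<1$, one possible choice is $\lambda_{p,i}=\gamma^{-1/P}$.

The *stationary pass* is Algorithm 1 with the following settings. The acceptance probabilities are $\alpha_j=w_j/\lambda^{a_j}$. The initial counters are independent, with $\Pr[d_{p,i}\ge s]=\lambda_{p,i}^s$ for $s=0,1,\dots$. A fair coin decides whether the scan runs from $1$ to $N$ or from $N$ to $1$. All this randomness is independent of $T$.

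**Theorem 1.** *Under (3), the output $S$ of the stationary pass has the following properties.*

*(a) The pairs $(T,S)$ and $(S,T)$ have the same distribution.*

*(b) For every level $(p,i)$, every fixed interval $I$ and every integer $s\ge1$,*

$$\Pr\big[\,|dis_I(S,p,i)|\ge s\,\big]\le2\lambda_{p,i}^s,\qquad\text{and hence}\qquad \mathbb E\,|dis_I(S,p,i)|\le\frac{2\lambda_{p,i}}{1-\lambda_{p,i}}.$$

*Proof.* The initial counter vector has distribution $\pi(m)=\lambda^m\prod_{p,i}(1-\lambda_{p,i})$ on $\mathbb Z_{\ge0}^K$. Fix the direction. The assignment and the acceptance coin of a sample are independent of everything that precedes it in the scan. So the counter vector is a Markov chain. Its transition matrix $Q_j$ at sample $j$ has the off-diagonal entries

$$Q_j(m,m+a_j)=\rho_j,\qquad Q_j(m+a_j,m)=(1-\rho_j)\alpha_j\qquad(m\ge0),$$

and no others. We have $\pi(m+a_j)=\lambda^{a_j}\pi(m)$ and $(1-\rho_j)\alpha_j\lambda^{a_j}=\rho_j$. It follows that

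$$\pi(m)Q_j(m,m')=\pi(m')Q_j(m',m)\quad\text{for all } m,m'. \tag{4}$$

(a) Repeated use of (4) gives, for any sequence $m_0,\dots,m_N$,

$$\pi(m_0)\prod_{j=1}^NQ_j(m_{j-1},m_j)=\pi(m_N)\prod_{j=1}^NQ_j(m_j,m_{j-1}).$$

The left side is the probability that the forward scan follows this sequence. The right side is the probability that the backward scan follows its reversal. In either scan, $T$ is the set of samples at which the counters rise, and $S$ is the set at which they fall. Reversal interchanges these two sets. Thus $(T,S)$ under one direction is distributed as $(S,T)$ under the other. Averaging over the direction proves (a).

(b) Summing (4) over $m$ shows that every $Q_j$ preserves $\pi$. So in either direction the counter vector has distribution $\pi$ after every step. Let $X$ and $X'$ be the values of counter $(p,i)$ just before and just after $I$ is scanned. Then $dis_I(S,p,i)=X-X'$. Both values are nonnegative, so $|X-X'|\ge s$ requires $X\ge s$ or $X'\ge s$. Each of these events has probability $\lambda_{p,i}^s$. Summing over $s\ge1$ gives the bound on the expectation. ∎

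The bounds involve neither the number of levels nor their sizes. Condition (3) also lets the investigator favor some levels at the expense of others. For instance, adding a covariate with a single level and parameter $\lambda_0$ makes $|S|=n$ with probability at least $1-2\lambda_0$.

Part (a) extends balance, in distribution, to quantities that the algorithm never sees. Let $u_j(1)$ and $u_j(0)$ be the fixed outcomes of sample $j$ with and without treatment.

**Corollary 1.** *Let $S$ be the output of the stationary pass, run with the true odds. Conditionally on $S$ and $T$ being nonempty, the difference between the mean observed outcomes of $T$ and $S$ estimates $\frac1{|T|}\sum_{j\in T}(u_j(1)-u_j(0))$ with an error that is symmetric about zero.*

*Proof.* The error is $\frac1{|T|}\sum_{j\in T}u_j(0)-\frac1{|S|}\sum_{j\in S}u_j(0)$. Interchanging $S$ and $T$ changes its sign and preserves the conditioning event. ∎

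The exchangeability concerns the two groups as wholes, and resizing need not preserve it. We now return to the min-imbalance problem with its size requirement.

**Theorem 2.** *Suppose that all odds are at most $1/\gamma$, where $\gamma>1$. Then, for every cohort,*

$$\mathbb E[OPT]\le4Py.$$

*If the odds are known, a selection of size $\min\{n,n'\}$ with expected imbalance at most $4Py$ is found in $O(PN+K)$ steps.*

*Proof.* Take $\lambda_{p,i}=y/(y+k_p)$. By (1), $\lambda^{a_j}=1/\gamma$ for every $j$, so (3) holds. Since $\lambda_{p,i}/(1-\lambda_{p,i})=y/k_p$, Theorem 1(b) gives

$$\mathbb E[IM(S)]\le\sum_pk_p\cdot\frac{2y}{k_p}=2Py.$$

Now resize $S$ and apply Lemma 1. ∎

The bound on $OPT$ holds whether or not the odds are known. In particular it applies to the output of the flow algorithms in [4], which do not use them.

The hypothesis $\gamma>1$ is needed. If all odds equal $1$, then $OPT\ge\max\{0,n-n'\}$, whose expectation has order $\sqrt N$.

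## 4 A deterministic selection for ranked odds

The *greedy pass* is Algorithm 1 run from $1$ to $N$, with $d=0$ initially and all $\alpha_j=1$. It selects every control that it can. We analyze it under the condition that there are a positive vector $b$ and numbers $\beta_j$ with

$$w_j=\beta_j\,b^{a_j},\qquad 0\le\beta_1\le\dots\le\beta_N,\qquad \beta_N\prod_p\max_ib_{p,i}\le\frac1\gamma. \tag{5}$$

The algorithm is not told $b$, $\beta$ or $\gamma$. Two cases of (5) are of particular interest.

- *Ranked odds.* Take all $b_{p,i}=1$. The odds are arbitrary numbers at most $1/\gamma$, and the samples are scanned from the least likely to the most likely to be treated.
- *A logistic model.* Take all $\beta_j$ equal. The log-odds are then a sum of unknown main effects, and any fixed scanning order will do. Here the model's odds must be at most $1/\gamma$ for all combinations of levels, including those absent from the cohort.

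Let

$$M_r=\prod_{p=1}^P\binom{k_p+r-1}{r}.$$

This is the number of vectors in $\mathbb Z_{\ge0}^K$ whose coordinates sum to $r$ under each covariate.

**Lemma 2.** *Suppose that (5) holds for some $\gamma>0$. The output $S$ of the greedy pass satisfies $IM(S)=P(|T|-|S|)$. For all integers $r,s\ge0$,*

$$\Pr\big[\,|S|=s,\ |T|=s+r\,\big]\le M_r\gamma^{-r}\Pr\big[\,|T|=s\,\big].$$

*Proof.* The final counters are the deficits of $S$, and there is no excess. Under each covariate they sum to $|T|-|S|$. This proves the first statement.

For $m\in\mathbb Z_{\ge0}^K$ let $r(m)=\sum_im_{1,i}$, and define

$$\pi_j(m)=\beta_j^{\,r(m)}\,b^m,$$

with $\beta_0=0$ and $0^0=1$. By (5),

$$\pi_{j-1}(m)\le\pi_j(m)\qquad\text{and}\qquad(1-\rho_j)\,\pi_j(m+a_j)=\rho_j\,\pi_j(m). \tag{6}$$

Let $f_j(s,m)$ be the probability that after $j$ steps the pass has selected $s$ controls and has counter vector $m$. Let $g_j(s)=\Pr[\,|T\cap[j]|=s\,]$. Both are zero for $s<0$. We claim that

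$$f_j(s,m)\le g_j(s)\,\pi_j(m). \tag{7}$$

This holds for $j=0$, since $\pi_0(0)=1$. For $j\ge1$, we distinguish whether or not sample $j$ is selected:

$$f_j(s,m)=(1-\rho_j)f_{j-1}(s-1,m+a_j)+\begin{cases}\rho_j\,f_{j-1}(s,m-a_j)&\text{if } m\ge a_j,\\ (1-\rho_j)\,f_{j-1}(s,m)&\text{otherwise.}\end{cases}$$

By induction and (6), the first term is at most $\rho_jg_{j-1}(s-1)\pi_j(m)$. In both cases the second term is at most $(1-\rho_j)g_{j-1}(s)\pi_j(m)$. These two bounds add up to $g_j(s)\pi_j(m)$, which proves (7).

If $|T|-|S|=r$, the final counter vector is one of the $M_r$ vectors whose coordinates sum to $r$ under each covariate. Each of them has $\pi_N(m)\le\gamma^{-r}$ by (5). Summing (7) over these vectors, with $j=N$, completes the proof. ∎

Next we turn this estimate into a bound on the expectation.

**Lemma 3.** *Let $\gamma\ge2$, and let $R$ be a nonnegative integer random variable with $\Pr[R=r]\le M_r\gamma^{-r}$ for all $r$. Then $\mathbb E R\le7.5Py$. If $y\le\min_pk_p$, then $\mathbb E R\le7.5y$.*

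*Proof.* Put $z_p=3y/(3y+k_p)$ and $\theta=\gamma\prod_pz_p$. Then

$$\mathbb E\,\theta^R\le\sum_{r\ge0}\prod_p\binom{k_p+r-1}{r}z_p^r\le\prod_p(1-z_p)^{-k_p}=\prod_p\Big(1+\frac{3y}{k_p}\Big)^{k_p}\le e^{3Py}.$$

By Jensen's inequality, $(\ln\theta)\,\mathbb ER\le3Py$.

Inequality (2) with $t=1/3$ gives $\theta\ge3\gamma/(\gamma+2)\ge3/2$. If every $k_p\ge y$, then

$$\theta=\prod_p\frac{1+k_p/y}{1+k_p/(3y)}\ge\Big(\frac32\Big)^P.$$

Both claims follow because $3/\ln(3/2)<7.5$. ∎

**Theorem 3.** *Suppose that (5) holds with $\gamma\ge2$. The greedy pass followed by resizing takes $O(PN+K)$ steps and has expected imbalance at most $15P^2y$. If $y\le\min_pk_p$, its expected imbalance is at most $15Py$.*

*Proof.* Summing Lemma 2 over $s$ shows that $R=|T|-|S|$ satisfies the hypothesis of Lemma 3. By Lemmas 1 and 2, the resized selection has imbalance at most $2PR$. ∎

When all $k_p$ are equal, the condition $y\le k_p$ says that $\gamma\ge2^P$.

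The scanning order matters. Take two binary covariates, and let the cohort repeat a block of three samples with levels $(1,1),(2,2),(1,2)$ and odds $1/\gamma,1/\gamma,0$. Whenever the first two samples of a block are treated, the greedy pass selects the third. This raises $d_{1,2}-d_{2,2}$ by one, and no step lowers that difference. So the expected imbalance of the pass is linear in $N$. After the same cohort is sorted by odds, Theorem 3 gives a bound independent of $N$ for $\gamma\ge2$.

## 5 Lower bounds

Both bounds in this section hold when all odds equal $1/\gamma$, and neither restricts the running time. We write $\rho=1/(\gamma+1)$ for the common treatment probability.

We first show that $y$ is the right scale for the minimum imbalance.

**Theorem 4.** *Let $\gamma\ge2$ and $k_1,\dots,k_P\ge2$. There is a cohort with all odds equal to $1/\gamma$ for which*

$$\mathbb E[OPT]\ge\frac{y}{704}-\frac12.$$

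*Proof.* Call a control *usable* if each of its $P$ levels contains a treatment sample. Let $U$ be the number of usable controls. In any selection $S$, every member that is not usable contributes at least one unit of excess. So the total excess is at least $|S|-U$. The total deficit is at least $n-|S|$. Hence $OPT\ge n-U$.

Put $h=y/88$, $N=\lfloor(\gamma+1)h/4\rfloor$ and $\mu=\rho N=\mathbb En$. Then $h/4-1/3\le\mu\le h/4$.

We draw the covariates at random, independently over samples and covariates and independently of $T$. Under covariate $p$, level $1$ has probability $2h/(2h+k_p-1)$, and each other level has probability $1/(2h+k_p-1)$.

Condition on a treatment group with $n\le h$, and fix a control $j$ and a covariate $p$. Let $x=(k_p-1)/(2h)$. Sample $j$ is in level $1$ with probability $1/(1+x)$. Any other given level contains a treatment sample with probability at most $h/(2h+k_p-1)=1/(2+2x)$. So the level of $j$ contains a treatment sample with probability at most

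$$\frac1{1+x}+\frac{x}{2(1+x)^2}\le\frac1{1+x/2}\le\frac1{1+11k_p/y}.$$

The first inequality is equivalent to $(2+3x)(2+x)\le4(1+x)^2$. The second uses $k_p-1\ge k_p/2$.

These events are conditionally independent for different $p$. By (2) with $t=11$, and because $\gamma\ge2$, the control $j$ is usable with probability at most

$$\frac1{1+11(\gamma-1)}\le\frac1{4(\gamma+1)}=\frac\rho4.$$

Thus $\mathbb E[U\,\mathbf 1_{n\le h}]\le\mu/4$. Also,

$$\mathbb E[n\,\mathbf 1_{n>h}]\le\frac{\mathbb E[n^2]}{h}\le\frac{\mu^2+\mu}{h}\le\frac{\mu+1}4.$$

It follows that

$$\mathbb E[OPT]\ge\mathbb E[(n-U)\mathbf 1_{n\le h}]\ge\frac\mu2-\frac14\ge\frac h8-\frac12.$$

This expectation averages over the covariates, so some fixed choice of them satisfies the same bound. ∎

By Theorems 2 and 4, for fixed $P$ and $\gamma\ge2$ the worst-case expected minimum imbalance with $k$ levels per covariate is

$$\Theta\big(k\,\gamma^{-1/P}\big),\qquad\text{provided that } k\gamma^{-1/P}\ge704.$$

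We turn to the stronger guarantee of Theorem 1, where the gap between the bounds does not depend on $P$. A *rule* is any randomized way of choosing a selection with full knowledge of the cohort and of $T$. Call a positive vector $(\varepsilon_1,\dots,\varepsilon_P)$ *attainable* if every cohort with $P$ covariates and all odds equal to $1/\gamma$ admits a rule with

$$\mathbb E\,|dis_I(S,p,i)|\le\varepsilon_p\quad\text{for all levels } (p,i)\text{ and all intervals } I.$$

**Theorem 5.** *Let $\gamma>1$.*

*(a) If all $\varepsilon_p\le2$ and $\prod_p(\varepsilon_p/4)\ge1/\gamma$, then the stationary pass attains $(\varepsilon_1,\dots,\varepsilon_P)$.*

*(b) If $(\varepsilon_1,\dots,\varepsilon_P)$ is attainable, then $\prod_p(2e\,\varepsilon_p)\ge1/\gamma$.*

*Proof.* For (a), apply Theorem 1 with $\lambda_{p,i}=\varepsilon_p/4\le1/2$.

For (b), the idea is that a typical selected control must lie close to a treatment sample in each of its levels, and few controls do.

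Fix $N$ and $k$. Give each sample independent uniform levels in $\{1,\dots,k\}$, and apply the rule that belongs to the resulting cohort. Expectations below are over the levels, the assignment and the rule. The assumed bounds on the discrepancies remain valid after this averaging.

*Pairing.* Within each level, pair the first selected control with the first treatment sample, the second with the second, and so on for as long as possible. Let $S_0$ be the set of selected controls that are paired under all $P$ covariates. The number $|S\setminus S_0|$ is at most the total excess, and $n-|S|$ is at most the total deficit. Therefore

$$\mathbb E|S_0|\ge\mathbb E[n-IM(S)]\ge\rho N-k\sum_p\varepsilon_p. \tag{8}$$

For $j\in S_0$, let $\tau_p(j)=|j-j'|$, where $j'$ is the partner of $j$ under covariate $p$. In level $(p,i)$, at most $|dis_{[t]}(S,p,i)|$ pairs have exactly one member in $[t]$. A pair at distance $\tau$ has this property for exactly $\tau$ values of $t$. Summing over $t$ and $i$ gives

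$$\mathbb E\sum_{j\in S_0}\tau_p(j)\le Nk\,\varepsilon_p. \tag{9}$$

Put $\sigma_p=k\varepsilon_p/\rho$, and define

$$W=\sum_{j\in S_0}\exp\Big(-\sum_p\frac{\tau_p(j)}{\sigma_p}\Big).$$

*A lower bound on $\mathbb EW$.* By convexity, $e^{-x}\ge e^{-P}(1+P-x)$ for all $x$. With (8) and (9), this gives

$$\mathbb EW\ge e^{-P}\Big((1+P)\,\mathbb E|S_0|-P\rho N\Big)\ge e^{-P}\Big(\rho N-(1+P)k\sum_p\varepsilon_p\Big). \tag{10}$$

*An upper bound on $\mathbb EW$.* Summing over all controls and all their possible partners removes the dependence on the rule:

$$W\le\sum_{j\notin T}\ \sum_{t_1,\dots,t_P\in T}\ \prod_p\mathbf 1\big[i_p(t_p)=i_p(j)\big]\,e^{-|t_p-j|/\sigma_p}.$$

Fix $j$ and indices $t_1,\dots,t_P$ different from $j$, of which $q$ are distinct. The corresponding term is present and nonzero with probability $(1-\rho)\rho^qk^{-P}$.

We sum over $t_P$, then over $t_{P-1}$, and so on. The values of $t_p$ outside $\{t_1,\dots,t_{p-1}\}$ carry a new factor $\rho$. Together they contribute at most

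$$2\rho\sum_{s\ge1}e^{-s/\sigma_p}\le2\rho\sigma_p=2k\varepsilon_p.$$

The repeated values contribute at most $P$. Hence

$$\mathbb EW\le N(1-\rho)\prod_p\Big(2\varepsilon_p+\frac Pk\Big). \tag{11}$$

Compare (10) with (11), divide by $N$, and let first $N$ and then $k$ tend to infinity. We obtain $e^{-P}\rho\le(1-\rho)\prod_p2\varepsilon_p$. Since $\rho/(1-\rho)=1/\gamma$, this is (b). ∎

Thus the reservoir limits the *product* of the expected discrepancies of the covariates. In the range of part (a), if any rules attain a vector, then the stationary pass attains $8e$ times that vector.

## 6 Conclusions

Under independent assignment with odds bounded below one, the expected minimum imbalance has a bound that involves only the numbers of levels and the bound on the odds. For a fixed number of covariates with many levels, the worst case decreases like the $P$-th root of that bound. Although exact minimization is NP-hard for $P\ge3$, one pass reaches this order when the odds, or just their ranking, are available. These guarantees are worst-case expectations and are not approximation ratios for individual instances.

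Two questions remain open. Theorems 2 and 4 leave a factor of order $P$ in the total imbalance. Also, for $P\ge3$ we have no polynomial time algorithm that reaches the optimal order when nothing is known about the odds beyond their upper bound. For $P=2$ the flow algorithms of [4] do so, by Theorem 2.

## Appendix A: Groups of prescribed sizes

Suppose instead that $n$ and $n'$ are given. The level vectors of the treatment samples are drawn from a distribution $F_1$, and those of the controls from a distribution $F_0$, all independently. Assume that $F_1(x)\le CF_0(x)$ for every level vector $x$, and put $\gamma=n'/(Cn)$.

**Theorem 6.** *Suppose that $\gamma\ge2$. Order the pooled samples by increasing $F_1/F_0$, breaking ties uniformly at random. Then the greedy pass followed by resizing satisfies the imbalance bounds of Theorem 3.*

*Proof.* Consider an auxiliary experiment with $N=n+n'$ independent samples. Each is treated with probability $1/2$ and then receives its levels from $F_1$ or $F_0$ accordingly. Conditioning on $|T|=n$ recovers the model of the theorem.

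Condition instead on the levels and the tie-breaking. The assignments are then independent, with odds $F_1/F_0\le C$ in nondecreasing order. So (5) holds with $1/C$ in place of $\gamma$. Applying Lemma 2 and averaging gives, for $0\le r\le n$,

$$\Pr\big[\,|S|=n-r\ \big|\ |T|=n\,\big]\le M_rC^r\,\frac{\binom N{n-r}}{\binom Nn}\le M_r\Big(\frac{Cn}{n'}\Big)^r.$$

Lemmas 3 and 1 complete the proof, as in Theorem 3. ∎

For example, let $F_1=F_0$ be any distribution, let all $k_p=k$, and let $n'\ge2^Pn$. A greedy pass in uniformly random order, followed by resizing, has expected imbalance at most $30Pk\,(n/n')^{1/P}$.

## Appendix B: The minimum $\kappa$-imbalance problem

For a positive integer $\kappa$, the $\kappa$-imbalance [4] of a selection $S$ is

$$\sum_{p,i}\Big|\,|S\cap L_{p,i}|-\kappa\,|T\cap L_{p,i}|\,\Big|.$$

**Theorem 7.** *In the model of Section 2, suppose that the odds are known and at most $1/\gamma$, where $\gamma>\kappa$. A selection of size $\min\{\kappa n,n'\}$ with expected $\kappa$-imbalance at most $4\kappa P\,y(\gamma/\kappa)$ is found in $O(\kappa(PN+K))$ steps.*

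*Proof.* Choose $\lambda$ as in Theorem 2, with $\gamma/\kappa$ in place of $\gamma$. Then $\alpha_j=w_j/\lambda^{a_j}\le1/\kappa$.

Run $\kappa$ stationary passes with separate counters. Couple their acceptance coins so that, for each $j$, the $\kappa$ acceptance events are disjoint and each has probability $\alpha_j$. The outputs $S_1,\dots,S_\kappa$ are then disjoint, and each satisfies Theorem 1.

The $\kappa$-imbalance of their union is at most $\sum_{h=1}^\kappa IM(S_h)$, whose expectation is at most $2\kappa P\,y(\gamma/\kappa)$. The proof of Lemma 1, with $\kappa n$ in place of $n$, shows that adjusting the size at most doubles it. ∎

## References

[1] P. R. Rosenbaum, R. N. Ross, J. H. Silber, Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer, Journal of the American Statistical Association 102 (2007) 75–83.

[2] D. Yang, D. S. Small, J. H. Silber, P. R. Rosenbaum, Optimal matching with minimal deviation from fine balance in a study of obesity and surgical outcomes, Biometrics 68 (2012) 628–636.

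[3] M. Bennett, J. P. Vielma, J. R. Zubizarreta, Building representative matched samples with multi-valued treatments in large observational studies, Journal of Computational and Graphical Statistics 29 (2020).

[4] D. S. Hochbaum, X. Rao, Network flow methods for the minimum covariates imbalance problem, arXiv:2007.06828 (2020).

[5] D. S. Hochbaum, A. Levin, X. Rao, Algorithms and complexity for variants of covariates fine balance, arXiv:2009.08172 (2020).

[6] F. Sävje, On the inconsistency of matching without replacement, arXiv:1907.07288 (2019).

[7] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Applied Mathematics 3 (1981) 1–8.

[8] Y. Wang, J. R. Zubizarreta, Large sample properties of matching for balance, arXiv:1905.11386 (2019).

[9] P. J. Burke, The output of a queuing system, Operations Research 4 (1956) 699–704.

[10] D. A. Croydon, T. Kato, M. Sasada, S. Tsujimoto, Dynamics of the box-ball system with random initial conditions via Pitman's transformation, Memoirs of the American Mathematical Society 283 (2023).

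[11] F. P. Kelly, Reversibility and Stochastic Networks, Wiley, 1979.

[12] Y. P. Liu, A. Sah, M. Sawhney, A Gaussian fixed point random walk, in: Innovations in Theoretical Computer Science (ITCS), 2022.

[13] M. R. Aminian, R. Niazadeh, P. Nuti, Stationary online contention resolution schemes: theory and applications to Bayesian online resource allocation, arXiv:2603.21532 (2026).
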